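# A Single Obstruction to Integral Convexity in Composition Schemes for M♮-/L♮-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, integrally-convex function, M-convex function, L-convex function, signed hypergraph.

## Abstract

A composition scheme prescribes how to add functions of overlapping sets of integer variables and which variables to minimize out. Up to prescribed sign changes, each summand ranges over the functions with bounded domain in one of four classes: M♮-convex, L♮-convex, directed discrete midpoint convex, or integrally-convex. We prove that a scheme yields an integrally-convex function for every choice of summands if and only if it avoids one configuration, which can force an output variable to be twice another variable. The same criterion holds for discrete convexity in the sense of Miller, and it can be tested in polynomial time. We also determine the schemes that always yield convex-extendible, M♮-convex, L♮-convex, or separable-convex functions, and those that satisfy an integral Fenchel-type duality for all feasible integer-valued choices of summands.

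## 1 Introduction

Convex functions of real variables can be added and partially minimized freely. A model assembled from convex pieces is therefore convex, and its local minimizers are global. On the integer lattice this principle fails, and one has to ask which ways of assembling the pieces are permitted.

The discretely-convex functions of Miller [7] and the integrally-convex functions of Favati–Tardella [2] both have the local-to-global property, but neither class is closed under addition. Murota–Shioura [11] proved that the sum of two M♮-convex functions and the convolution of two L♮-convex functions are integrally-convex. They also tabulated the single operations that preserve each of eight classes. Moriguchi–Murota [8] treated projection and convolution with separable-convex functions. Tamura–Tsurumi [15] introduced the directed discrete midpoint convex functions, which are closed under addition and sign changes. Transformations of M-convex functions by flows and of L-convex functions by potentials appear in [9, Chapter 9]; see [10] for a survey.

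These results concern one operation at a time, or networks whose pieces are of one kind. Here we consider all expressions

$$F(y)=\min\Big\{\sum_{j\in J}f_j(x|_{V_j})\ \Big|\ x\in\mathbf Z^V,\ x|_T=y\Big\},\tag{1.1}$$

where the sets $V_j$ overlap arbitrarily and different summands may come from different classes. Our main result (Theorem 3.1) is that $F$ is integrally-convex for every choice of summands with bounded domains exactly when no "lollipop" ends in $T$. A lollipop is a circuit of negative sign with a trail attached at a summand that can add two variables. At this level of generality the convexity notions of Miller and of Favati–Tardella turn out to be equivalent. We obtain criteria for four further classes (Theorem 3.6) and for duality (Theorem 4.1).

The usual explanation of discrete convexity is unimodularity, developed in general by Danilov–Koshevoy [1]. It suits the schemes with no negative circuit, which resemble the restricted totally unimodular matrices of Yannakakis [16]. Our criterion also admits schemes whose continuous relaxation is inexact. In some of these, the sum in (1.1) need not be discretely-convex, and integral convexity appears only after minimization, because of planarity (Example 3.5).

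The classification concerns schemes, with each summand free to vary in its class. When some summands are fixed, our conditions remain sufficient but need not be necessary.

Section 2 contains the definitions and the known facts we use. Section 3 states the classification, and Section 4 treats duality. The proofs are collected in Section 5.

## 2 Definitions on Functions and Schemes

For $K\subseteq V$, let $\chi_K$ be the characteristic vector, and put $\chi_v=\chi_{\{v\}}$. For $z\in\mathbf R^V$, put $\mathrm N_0(z)=\{x\in\mathbf Z^V\mid\lfloor z\rfloor\le x\le\lceil z\rceil\}$. A set $S$ is identified with its indicator function $\delta_S$. A *box* is an interval of $\mathbf Z^V$.

Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$. We write $\overline f$ for its convex closure, $f[-p]$ for $f-\langle p,\cdot\rangle$, and $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ for $p\in\mathbf Z^V$. Minimizers are taken in the effective domain $\mathrm{dom}\,f$. A *local minimizer* is a point of $\mathrm{dom}\,f$ with no better point at $\ell_\infty$-distance one. The function $f$ is called

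- *convex-extendible* if $\overline f=f$ on $\mathbf Z^V$;
- *discretely-convex* if $\min\{f(w)\mid w\in\mathrm N_0(\alpha x+(1-\alpha)y)\}\le\alpha f(x)+(1-\alpha)f(y)$ for $x,y\in\mathrm{dom}\,f$ and $\alpha\in[0,1]$;
- *integrally-convex* if $\tilde f$ is convex, where $\tilde f(z)$ is the value at $z$ of the convex closure of $f+\delta_{\mathrm N_0(z)}$;
- *M♮-convex* if, for $x,y\in\mathrm{dom}\,f$ and $x(u)>y(u)$, we have $f(x)+f(y)\ge f(x-e)+f(y+e)$ for $e=\chi_u$ or for some $e=\chi_u-\chi_v$ with $x(v)<y(v)$;
- *L♮-convex* if $f(x)+f(y)\ge f(\lfloor(x+y)/2\rfloor)+f(\lceil(x+y)/2\rceil)$ for all $x,y$;
- *directed discrete midpoint convex* (*DDM-convex*) if the same inequality holds with $(x+y)/2$ rounded componentwise once toward $x$ and once toward $y$;
- *separable-convex* if it is a sum of convex functions of single variables.

We use the following known facts.

**Theorem 2.1**

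(i) *The M♮-convex, L♮-convex and DDM-convex functions are integrally-convex. All four classes are closed under translation, direct sums, addition of separable-convex functions, and passage to the set of minimizers. DDM-convexity and integral convexity are preserved by sign changes of individual variables* [10, 11, 15].

(ii) *An integrally-convex function is discretely-convex and convex-extendible. A local minimizer of a discretely-convex function is global* [11, Theorems 3.3, 2.2].

(iii) *A function is L♮-convex if and only if it is integrally-convex and submodular. It is separable-convex if and only if it is both M♮-convex and L♮-convex* [11, Section 3].

(iv) *A function $f$ with bounded domain is M♮-convex (resp. L♮-convex) if every set $\arg\min f[-p]$ is so* [9, Theorems 6.30, 7.17]. *The integer points of an integral polytope form an M♮-convex set if each edge is parallel to some $\chi_u$ or $\chi_u-\chi_v$* [3].

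(v) *Let the largest entry of $d\in\mathbf Z^V$ be positive and attained exactly on $K$. If $f$ is L♮-convex, or if $f$ is DDM-convex and $d\ge\mathbf 0$, then* [9, Theorem 7.7], [15, Theorem 4.6]
$$f(\mathbf 0)+f(d)\ge f(\chi_K)+f(d-\chi_K).$$

**Lemma 2.2** *Let $f$ and $g$ have bounded domains. If $f(y,z)$ is M♮-convex in $(y,z)$ and $g(z,-w)$ is M♮-convex in $(z,w)$, then $\min_z\{f(y,z)+g(z,w)\}$ is M♮-convex in $(y,w)$.*

*Proof.* The function $g(-z,w)$ is also M♮-convex. Extend it and $f(y,z)$ to $(y,z,w)$ by forcing the missing block to be zero. Their convolution is M♮-convex [11, Theorem 4.10], and so is its restriction to $z=\mathbf 0$. □

A *scheme* consists of a finite set $V$ of variables, a set $T\subseteq V$ of *output variables*, and a finite set $J$ of *terms*. Each term $j$ has a *scope* $V_j\subseteq V$, a vector $\sigma_j\in\{\pm1\}^{V_j}$, and a *type* M, L, D, or I. The scopes cover $V$. A variable is *private* if it lies in just one scope, and *shared* otherwise.

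An *assignment* chooses for each $j$ a function $f_j$ on $\mathbf Z^{V_j}$ with bounded domain. According to the type of $j$, the function $x\mapsto f_j(\sigma_jx)$ must be M♮-convex, L♮-convex, DDM-convex, or integrally-convex, where $\sigma_jx$ is the componentwise product. We put

$$\Phi(x)=\sum_{j\in J}f_j(x|_{V_j}),\qquad \Phi_S(y)=\min\{\Phi(x)\mid x|_S=y\}\quad(S\subseteq V),$$

and call $\Phi_T$ the *output* of the assignment.

A *trail* is a sequence $v_0,j_1,v_1,\dots,j_k,v_k$ with $k\ge0$, in which the variables are distinct, $v_{i-1},v_i\in V_{j_i}$, and consecutive terms are different. Nonconsecutive terms may coincide. A *circuit* is defined in the same way, except that $v_k=v_0$, $k\ge2$, and $j_k\ne j_1$.

Each triple $(u,j,v)=(v_{i-1},j_i,v_i)$ is a *passage*. It carries a label $\varepsilon$, which is $+1$ for type L, is $-1$ for type M, and may be chosen as either value for types D and I. The *sign* of the passage is $\varepsilon\sigma_j(u)\sigma_j(v)$. It records that the term $j$ is able to impose the equation

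$$x(v)=\varepsilon\sigma_j(u)\sigma_j(v)\,x(u).\tag{2.1}$$

The sign of a trail or circuit is the product of the signs of its passages.

A *lollipop* consists of

- a negative circuit;
- a term $j$ of type M or I on that circuit, called the *base*;
- a trail $w_0,i_1,\dots,i_l,w_l$, called the *stick*, which has no variable in common with the circuit and satisfies $w_0\in V_j$, and also $i_1\ne j$ if $l\ge1$.

The lollipop *ends* at $w_l$. A variable is *safe* if no lollipop ends at it. We often use the fact that a private variable can occur in a trail only as its first or last variable, and in a lollipop only as its end.

## 3 Schemes That Preserve Discrete Convexity

The results of this section are summarized in Table 1. The main theorem is the following.

**Theorem 3.1** *For any scheme, the following are equivalent.*

(a) *Every output variable is safe.*

(b) *The output of every assignment is integrally-convex.*

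(c) *The output of every assignment is discretely-convex.*

(d) *For every assignment, each local minimizer of the output is global.*

*Proof.* See Section 5.1. □

**Remark 3.2** The implication (a) ⇒ (b) extends to summands with unbounded domains, provided that the output, now an infimum, never equals $-\infty$. Restrict all variables to $[-N,N]$. As $N$ grows, the outputs and their extensions $\widetilde{\Phi_T}$ decrease pointwise to those of the original problem, and convexity is preserved in the limit. □

**Example 3.3** Take two terms of type M with a common scope and all signs $+1$. Every circuit has even length and is positive. This gives the integral convexity of the sum of two M♮-convex functions [11, Theorem 3.9].

The convolution of two L♮-convex functions uses terms $g_1(y)$ and $g_2(y')$ of type L, together with terms of type M imposing $y(v)+y'(v)-x(v)=0$. Every circuit passes through an even number of the latter and is positive. This gives [11, Theorem 3.12]. □

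**Example 3.4** Consider the sum of $k\ge3$ M♮-convex functions of the same $n$ variables. A negative circuit needs three variables and a stick needs a fourth. Hence the sum is always integrally-convex if and only if $n\le3$. For the sum of an M♮-convex and an L♮-convex function, the condition is $n\le2$. □

**Example 3.5** Let $H$ be a loopless graph drawn in a disk without crossings. Let it have dangling edges $a,c,b,t_1,\dots,t_k$ that reach the boundary in this cyclic order, and let each vertex meet at most three edges, dangling ones included. Take the edges as variables. Give each vertex $j$ an L♮-convex function $g_j$ of its incident edges, and let $f$ be M♮-convex, all with bounded domains. Then minimizing

$$f\big(x(a),x(b),-x(c)\big)+\sum_j g_j(x|_{V_j})$$

over all variables other than $t_1,\dots,t_k$ gives an integrally-convex function.

Indeed, a negative circuit must pass through $f$ between $a$ and $b$. A lollipop ending at $t_i$ would therefore give edge-disjoint paths in $H$ from $a$ to $b$ and from $c$ to $t_i$. They would be vertex-disjoint by the degree bound, which planarity forbids.

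On the other hand, $c$ is unsafe as soon as $H$ joins $a$ to $b$. So the function before minimization need not be discretely-convex. For a general graph $H$, condition (a) asks that a two disjoint paths problem [14] have no solution. □

The same configurations settle four more classes.

**Theorem 3.6** *The output of a scheme is, for every assignment,*

(i) *convex-extendible if and only if no lollipop has its end in $T$ and all its other variables outside $T$;*

(ii) *M♮-convex if and only if* (a) *holds and no positive trail joins two distinct output variables;*

(iii) *L♮-convex if and only if* (a) *holds and no negative trail joins two distinct output variables;*

(iv) *separable-convex if and only if* (a) *holds and no trail joins two distinct output variables.*

**Theorem 3.7** *Condition* (a) *can be tested in time polynomial in the size of the scheme.*

These two theorems are proved in Sections 5.2 and 5.3.

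**Table 1:** Configurations to be excluded for each class of outputs

| class | excluded configurations |
|---|---|
| convex-extendible | lollipop meeting $T$ exactly at its end |
| discretely-convex | lollipop ending in $T$ |
| integrally-convex | lollipop ending in $T$ |
| M♮-convex | lollipop ending in $T$; positive trail between two outputs |
| L♮-convex | lollipop ending in $T$; negative trail between two outputs |
| separable-convex | lollipop ending in $T$; any trail between two outputs |

## 4 Duality and Conjugacy for Schemes

For duality, the obstruction is the circuit of a lollipop without its stick. We extend vectors on subsets of $V$ by zeros.

**Theorem 4.1** *A scheme has no negative circuit if and only if every integer-valued assignment with $\mathrm{dom}\,\Phi\ne\emptyset$ satisfies*

$$\min_{x\in\mathbf Z^V}\Phi(x)=\max\Big\{-\sum_jf_j^\bullet(p_j)\ \Big|\ p_j\in\mathbf Z^{V_j},\ \sum_jp_j=\mathbf 0\Big\}.\tag{4.1}$$

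For bounded domains, this contains the Fenchel-type theorems for two M♮-convex functions, for two L♮-convex functions [9], and for an integrally-convex and a separable-convex function [13]. It also applies to mixed problems.

**Example 4.2** Let $g(x)$ be L♮-convex in variables indexed by the vertices of a loopless digraph. For each arc $a=(u,v)$, add a term $f_a(x(u),-x(v),y_a)$, where $f_a$ is M♮-convex and $y_a$ is a block of private variables. Every passage of a circuit is positive, so Theorem 4.1 applies. □

Conjugation does not preserve integral convexity in general [11, Example 4.15], but it does for the following outputs.

**Theorem 4.3** *Suppose a scheme has only terms of types M and L and has no negative circuit. For every integer-valued assignment with $\mathrm{dom}\,\Phi\ne\emptyset$, both $\Phi_T$ and $(\Phi_T)^\bullet$ are integrally-convex.*

Theorems 4.1 and 4.3 are proved in Section 5.4.

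## 5 Proofs

### 5.1 Proof of Theorem 3.1

The implications (b) ⇒ (c) ⇒ (d) are Theorem 2.1 (ii).

To prove (d) ⇒ (a), take a lollipop ending at $t\in T$. Choose a passage $(u,j,v)$ of its circuit through the base, with label $\varepsilon$. At this passage impose

$$\sigma_j(u)x(u)-\varepsilon\sigma_j(v)x(v)+\sigma_j(w_0)x(w_0)=0,\tag{5.1}$$

and at all other passages of the circuit and the stick impose (2.1). In every term, restrict the variables of the lollipop to $[-2,2]$ and all other variables to zero. No variable occurs in two equations of the same term. By Theorem 2.1 (i), the resulting indicator functions form an assignment.

Since the circuit is negative, its other passages force $-\varepsilon\sigma_j(v)x(v)=\sigma_j(u)x(u)$. Thus (5.1) reads $x(w_0)=\pm2x(u)$, and

$$\mathrm{dom}\,\Phi=\{-d,\mathbf 0,d\},\tag{5.2}$$

where $d$ has entries $\pm1$ on the circuit, $\pm2$ on the stick, and $0$ elsewhere. After adding $x(t)$ to one term, $\mathbf 0$ is a local minimizer of the output that is not global.

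It remains to prove (a) ⇒ (b). Let $f$ have bounded domain. A *step* of $f$ is a nonzero vector $y-x$ such that

$$\{x,y\}=\arg\min(f[-p]+\delta_B)$$

for some real vector $p$ and some box $B$. Steps combine the edge directions used in [1] with the idea of a test set [5].

**Lemma 5.3** *A function $f$ with bounded domain is integrally-convex if and only if all its steps lie in $\{0,\pm1\}^V$. In that case it is*

- *M♮-convex if and only if no step has two equal nonzero entries;*
- *L♮-convex if and only if no step has two entries of opposite signs;*
- *separable-convex if and only if no step has two nonzero entries.*

*Proof.* If $f$ is in one of these classes, then so is the two-point set $\{x,y\}$ above. The definitions then give the stated form of $y-x$.

Conversely, suppose all steps lie in $\{0,\pm1\}^V$. Let $S=\arg\min f[-p]$, let $B$ be a box meeting $S$, and let $P$ be the convex hull of $S\cap B$. Two consecutive points of $S$ on an edge of $P$ differ by a step. To see this, perturb $p$ so as to select that edge, and shrink $B$ to the box spanned by the two points.

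Let $\overline f(z)<+\infty$. Choose $p$ so that $z$ is in the convex hull of $S$, and take a minimal box $B$ with $z\in P$. Cut $P$ by an inequality $x(v)\le\lceil z(v)\rceil$ or $x(v)\ge\lfloor z(v)\rfloor$. Every new vertex lies on an edge of $P$, and belongs to $S$ because consecutive points differ by at most one in coordinate $v$. Minimality therefore gives $B\subseteq\mathrm N_0(z)$. Hence $\tilde f(z)=\overline f(z)$, and $f$ is integrally-convex. In particular, each $S$ is integrally-convex and contains all integer points of its convex hull.

The assertion on M♮-convexity now follows from Theorem 2.1 (iv). Suppose next that no step has entries of opposite signs. Given $x,y\in S$, take $B=[x\wedge y,x\vee y]$. At a vertex of $P$ maximizing the coordinate sum, all edge directions are nonpositive. This vertex dominates $P$ and so equals $x\vee y$. Likewise $x\wedge y\in S$. By Theorem 2.1 (iii) and (iv), $f$ is L♮-convex. The last assertion follows from Theorem 2.1 (iii). □

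**Lemma 5.4** *Every step of $\Phi_S$ is the restriction to $S$ of a step of $\Phi$.*

*Proof.* Let $\{a,b\}=\arg\min(\Phi_S[-p]+\delta_B)$. Consider the minimizers of $\Phi(x)-\langle p,x|_S\rangle$ subject to $x|_S\in B$. Among them choose $x,y$ with $x|_S=a$ and $y|_S=b$ at least $\ell_1$-distance. A third minimizer in the box spanned by $x$ and $y$ would give a closer pair. □

**Lemma 5.5** *Let $g$ be a function on $\mathbf Z^K\times\mathbf Z$ with bounded domain, and let $\tau\in\{\pm1\}$. If*
$$g(\mathbf 0,0)=g(\mathbf 1,\tau)<\min\{g(\mathbf 0,\tau),\,g(\mathbf 1,0)\},$$
*then $g$ has a step $(e,\tau)$ with $e(u)=1$ for some $u\in K$.*

*Proof.* For $i\in\{0,\tau\}$, put $\psi_i(p)=\min\{g(a,i)-\langle p,a\rangle\mid a\in\{0,1\}^K\}$. Both functions are finite, continuous and piecewise linear. Outside finitely many hyperplanes, the minimizers $a_0$ and $a_\tau$ are unique. There $(a_\tau-a_0,\tau)$ is a step, since a suitable coefficient of the last variable makes the two points tie.

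If the conclusion fails, the gradient $a_0-a_\tau$ of $\psi_\tau-\psi_0$ is nonnegative at all such $p$, so this difference is nondecreasing. But for large $N$ it is positive at $-N\mathbf 1$ and negative at $N\mathbf 1$. □

The next lemma is the core of the proof. Its part (B), which is needed to carry the induction, resembles the sign rules for substitutes and complements in network flows [4].

**Lemma 5.6** *Let $d$ be a step of $\Phi$ for an assignment of a scheme.*

(A) *If $s$ is safe, then $|d(s)|\le1$.*

(B) *If $s\ne t$ are safe and $d(s)d(t)\ne0$, then some trail from $s$ to $t$ has sign $d(s)d(t)$.*

*Proof.* We use induction on $|J|+\sum_j|V_j|-|V|$; the empty scheme is trivial. By Lemma 5.4, the induction hypothesis gives the following.

> (H) Let $\Phi'$ be the sum of an assignment of a smaller scheme, and let $S$ be a set of its safe variables. Every step $e$ of $\Phi'_S$ lies in $\{0,\pm1\}^S$. Any two variables $u\ne v$ in its support are joined in that scheme by a trail of sign $e(u)e(v)$.

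Absorbing a linear function and a box into the terms and translating, we may assume that $\arg\min\Phi=\{\mathbf 0,d\}$. Put $\mu=\min\Phi$. A further translation replaces $d$ by $-d$. We may also negate a variable $v$, reversing every $\sigma_j(v)$. This preserves the signs of circuits and affects both sides of (B) equally.

We assume $d(s)\ne0$. In each case below, the argument for (A) uses only the induction hypothesis. Hence (A) is available for all safe variables when we argue for (B).

**Claim** Suppose $d$ has a constant value $m\ge1$ on a nonempty set $K\subseteq V$. Suppose a smaller scheme on $(V\setminus K)\cup K'$ has an assignment whose sum satisfies
$$\Phi'(\alpha\mathbf 1_{K'},w)=\Phi(\alpha\mathbf 1_K,w)\qquad(\alpha\in\mathbf Z,\ w\in\mathbf Z^{V\setminus K}),$$
and that all variables of $K'$ are safe in it. Then $m=1$. If, in addition, $t\in V\setminus K$ is safe in the smaller scheme and $|d(t)|=1$, then that scheme has a trail of sign $d(t)$ from a variable of $K'$ to $t$.

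*Proof.* By (H) and Lemma 5.3, $\Phi'_{K'}$ is integrally-convex, and hence convex-extendible. Its value at $\mathbf 0$ and at $m\mathbf 1$ is $\mu$, so its value at $\mathbf 1$ is at most $\mu$. Thus some minimizer of $\Phi$ equals one on $K$, which forces $m=1$.

The function $g=\Phi'_{K'\cup\{t\}}$ satisfies the hypothesis of Lemma 5.5 with $\tau=d(t)$, because $\mathbf 0$ and $d$ are the only minimizers of $\Phi$. Apply (H) to the resulting step. □

*Case 1: $s$ is shared.* Assume $d(s)>0$. Replace $s$ by a private copy in each term containing it, and let $K'$ be the set of copies. The new scheme is smaller. A copy can occur in one of its lollipops only as the end, so every such lollipop is also one of the original scheme. Hence the copies and $t$ are safe. The Claim with $K=\{s\}$ gives (A) and (B).

From now on $s$ is private, say in the term $j$. In proving (B) we may assume, by symmetry, that $t$ is private as well.

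If $j$ has type D or I, then (B) is immediate. The support of $d$ lies in one component of the incidence graph of variables and terms, since otherwise $\Phi$ would have a third minimizer. A shortest path from $s$ to $t$ is a trail through $j$, and the label of that passage can be chosen to give either sign.

*Case 2: $j$ has type L or D.* For type L, normalize so that $\sigma_j=\mathbf 1$ and $d(s)>0$. For type D, normalize so that $d\ge\mathbf 0$ on $V_j$; the function $f_j$ is DDM-convex whatever $\sigma_j$ is. Let $m$ be the largest entry of $d$ on $V_j$, attained exactly on $K\subseteq V_j$.

If all variables of $K$ are private, Theorem 2.1 (v) gives $\Phi(\chi_K)+\Phi(d-\chi_K)\le2\mu$. Hence $d=\chi_K$. Then (A) holds, and the trail $s,j,t$ proves (B).

Otherwise, replace $K$ in the scope of $j$ by one new private variable $k$, substituting $x(k)$ for every variable of $K$ in $f_j$. Take all signs of this term to be $+1$. The substitution preserves L♮-convexity and DDM-convexity, since both are defined by componentwise rounding. Delete the private variables of $K$, and let $K'$ consist of $k$ and the shared variables of $K$. The new scheme is smaller.

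A lollipop of the new scheme ending at $u\in K'\setminus\{k\}$ extends through $j$ to one of the original scheme ending at $s$. A lollipop ending at $k$ gives one ending at $s$ when $k$ is replaced by $s$. In both situations $s$ has not been used before, because it is private. Thus all variables of $K'$ are safe, and the Claim gives $m=1$. This proves (A).

For (B), let $j$ have type L. If $t\in K$, use the trail $s,j,t$. Otherwise $t$ remains safe in the new scheme, and the Claim gives a trail of sign $d(t)$ from some $u\in K'$ to $t$. If $u=k$, replace it by $s$. If $u\neq k$, prepend the positive passage $(s,j,u)$. The result has sign $d(t)=d(s)d(t)$.

In the two remaining cases, normalize so that $\sigma_j=\mathbf 1$. Split $V_j$ into the set $P$ of private variables and the set $A$ of shared variables. Delete $j$ and $P$, and let $\Phi'$ be the sum of the other terms. Each variable of $A$ is safe in this smaller scheme, since a lollipop ending there would extend through $j$ to $s$.

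*Case 3: $j$ has type M.* No positive trail of the smaller scheme joins two distinct variables of $A$. Such a trail would close through $j$ to a negative circuit, and the single variable $s$ would serve as a stick. By (H) and Lemma 5.3, $\Phi'_A$ is M♮-convex. By Lemma 2.2, so is
$$\Phi_P(y)=\min_z\{f_j(y,z)+\Phi'_A(z)\}.$$
Since $d|_P$ is a step of $\Phi_P$, we obtain (A). If $t\in P$, we also obtain $d(s)d(t)=-1$, which is the sign of the trail $s,j,t$.

Now let $t\notin V_j$, and normalize so that $d(s)=d(t)=1$. Suppose no positive trail joins $s$ to $t$. Then the smaller scheme has no negative trail from $A$ to $t$, and $t$ is safe in it. By (H), every step $e$ of $g=\Phi'_{A\cup\{t\}}$ has entries in $\{0,\pm1\}$ and satisfies
$$e(u)e(v)\le0\quad(u,v\in A,\ u\ne v),\qquad e(u)e(t)\ge0\quad(u\in A).$$
Thus $g(z,-w)$ is M♮-convex by Lemma 5.3, and $\Phi_{P\cup\{t\}}$ is M♮-convex by Lemma 2.2. But its step $d|_{P\cup\{t\}}$ has two entries equal to one. This contradiction proves (B).

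*Case 4: $j$ has type I.* No trail of the smaller scheme joins two distinct variables of $A$, because it could be closed through $j$ with negative sign. By (H) and Lemma 5.3, $\Phi'_A$ is separable-convex. Hence $\Phi_{V_j}=f_j+\Phi'_A$ is integrally-convex. Its step $d|_{V_j}$ lies in $\{0,\pm1\}^{V_j}$, which proves (A). □

If (a) holds, Lemmas 5.4 and 5.6 show that all steps of $\Phi_T$ lie in $\{0,\pm1\}^T$. Lemma 5.3 gives (b), and Theorem 3.1 is proved.

### 5.2 Proof of Theorem 3.6

(i) If a lollipop meets $T$ exactly at its end $t$, then (5.2) gives the output $\delta_{\{-2\chi_t,\mathbf 0,2\chi_t\}}$, which is not convex-extendible.

Suppose there is no such lollipop. Replace each output variable by a private copy in each term containing it, and make all copies output variables. The copies are safe, so the new output is integrally-convex. The original output is its composition with the linear map that gives all copies of a variable the same value. It is therefore convex-extendible.

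(ii)–(iv) Sufficiency follows from Lemmas 5.3, 5.4 and 5.6. Condition (a) is necessary by Theorem 3.1. Given a trail of sign $\gamma$ between output variables $s\ne t$, impose (2.1) at its passages. Restrict its variables to $[-1,1]$ and all others to zero. The output then has a step $e$ with $e(s)e(t)=\gamma$, and Lemma 5.3 shows that the conditions on trails are necessary.

### 5.3 Proof of Theorem 3.7

We use a theorem of Liu–Yoo [6]: for fixed $k$ and $q$, one can decide in polynomial time whether an undirected graph has $k$ vertex-disjoint paths with prescribed ends and prescribed lengths modulo $q$.

Among the lollipops ending at a given variable, take one with a shortest circuit and, subject to this, a shortest stick. We claim that it passes through each term $i$ of type M or I at most once.

Suppose its circuit passes through $i$ twice. Re-pairing the two passages splits it into two shorter circuits. One of them, say $C$, can be taken to be negative, since the signs multiply for type M and can be chosen for type I. If $C$ contains the base, keep the stick. Otherwise make $i$ the base, follow the other circuit to the old base, and continue along the old stick. Either way the circuit is shortened. If the stick passes through $i$ twice, it can be shortened. If both the stick and the circuit pass through $i$, make $i$ the base and drop the first part of the stick. This proves the claim.

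Build a graph whose vertices are the variables and the terms of types M and I, with the following edges.

- Join a term $j$ of type M to $v\in V_j$ by an edge of length $1$ or $3$, according as $\sigma_j(v)=+1$ or $-1$. For type I, use both edges.
- For each possible passage through a term of type L or D, join its two variables by an edge of length $4$ or $2$, according as it is positive or negative.

Paths between variables give exactly the trails that use each term of type M or I at most once, after consecutive passages through the same term of type L or D are merged. A path of length $\ell$ has sign $(-1)^{\ell/2}$.

Try every base $j$, all distinct $u,v,w_0\in V_j$, and every $t\in T$. In the graph without $j$, ask for disjoint paths from $u$ to $v$ and from $w_0$ to $t$ such that the first closes through $j$ to a negative circuit. This is a condition on its length modulo $4$. After subdividing the edges, the cited theorem applies.

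### 5.4 Proofs of Theorems 4.1 and 4.3

The inequality $\min\ge\max$ in (4.1) is immediate from the definition of $f_j^\bullet$. Suppose there is no negative circuit. For $z=(z_j)_{j\in J}$ with $z_j\in\mathbf Z^{V_j}$, put

$$h(z)=\min_{x\in\mathbf Z^V}\sum_jf_j(x|_{V_j}+z_j).$$

This function is integer-valued and bounded below. It is the output of a larger scheme, in which $f_j$ acts on new variables $y_j$ and terms of type M impose $y_j(v)-x(v)-z_j(v)=0$. The variables $z_j(v)$ are private, and a passage between $y_j(v)$ and $x(v)$ is positive. Hence each circuit of the larger scheme contracts to a circuit of the original scheme with the same sign.

By Theorem 3.1 and Remark 3.2, $h$ is integrally-convex. Murota–Tamura [12] proved that an integer-valued integrally-convex function has an integral subgradient at each point of its domain. So there are integral vectors $p_j$ with

$$\sum_jf_j(z_j)\ \ge\ h(z)\ \ge\ h(\mathbf 0)+\sum_j\langle p_j,z_j\rangle\qquad\text{for all }z.$$

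For every $w\in\mathbf Z^V$, the choice $z_j=w|_{V_j}$ gives $h(z)=h(\mathbf 0)$. Hence $\sum_jp_j=\mathbf 0$. The outer inequality gives $-\sum_jf_j^\bullet(p_j)\ge h(\mathbf 0)=\min\Phi$, which proves (4.1).

Conversely, take a negative circuit. At one passage $(u,j,v)$ charge
$$|\sigma_j(u)x(u)-\varepsilon\sigma_j(v)x(v)-1|,$$
and at the others impose (2.1). Restrict the variables of the circuit to $[-1,1]$ and all others to zero. This is an assignment. On its domain $\Phi(x)=|2\sigma_j(u)x(u)-1|$, so $\min\Phi=1$. The half-integral solution $x^*$ of the equations with $\sigma_j(u)x^*(u)=1/2$ satisfies $\overline{f_i}(x^*|_{V_i})=0$ for every term $i$. Thus $-f_i^\bullet(p_i)\le-\langle p_i,x^*\rangle$, and the right-hand side of (4.1) is at most zero. This proves Theorem 4.1.

Under the assumptions of Theorem 4.3, $\Phi_T$ is integrally-convex by Theorem 3.1. Applying (4.1) to $\Phi[-r]$ for $r\in\mathbf Z^T$ gives

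$$(\Phi_T)^\bullet(r)=\min\Big\{\sum_jf_j^\bullet(p_j)\ \Big|\ \sum_jp_j=r\Big\}.$$

This is again the output of a scheme. Its terms $f_j^\bullet$ have the types M and L interchanged [11, Theorem 3.6], and one further term of type M imposes the equation in each coordinate $v$.

A circuit of this scheme is a closed walk without repeated edges in the original incidence graph. Its visits to terms and to variables alternate. Each visit to a term has its sign reversed by the change of type, and each visit to a variable contributes $-1$, so these changes cancel. The walk splits into cycles of the incidence graph, and its sign is the product of their signs as circuits of the original scheme. All of these are positive. Since $(\Phi_T)^\bullet$ is finite, Theorem 3.1 and Remark 3.2 show that it is integrally-convex. □
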